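# Generalized Reweighting Follows ERM Past the Kernel Regime, but Not Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhai et al. (2023) proved that a wide neural network trained on the squared loss by generalized reweighting (GRW) ends up close to the one trained by empirical risk minimization (ERM). Their proof linearizes the network, so for classification it needs a regularizer. We extend their theorem to the unregularized logistic loss, for the same networks of any depth and for sample weights that need not converge. At width $m$, the GRW and ERM outputs differ by $O((\log t)^{1/2+\epsilon})$ at every test point and every step $t\le e^{c\sqrt m}$, while the training margins grow like $\log t$. For static weights the gap is $O((\log t)^\epsilon)$. With one hidden layer the first bound holds for every $c$, including times at which linearization provably fails. Some time limit is necessary: we give an example where, at every large width, the limiting decision boundary depends explicitly on the importance weights.

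## 1 Introduction

A model trained by ERM can perform poorly when the test distribution differs from the training distribution. Importance weighting and distributionally robust optimization respond by changing the weights of the training samples. In experiments on overparameterized classifiers, however, the effect of the weights fades as training goes on (Byrd & Lipton, 2019; Sagawa et al., 2020).

Zhai et al. (2023) grouped these methods under the name GRW. Their main result (their Theorem 4) treats wide networks, the squared loss, and weights that converge to positive limits. It bounds the final gap between GRW and ERM by $O(m^{-1/4})$. For the logistic loss they rule out an analogue, because the parameters diverge and the network separates from its linearization (the remark in their Section 5.1). Their Theorem 9 therefore adds an $L_2$ penalty. This leaves out unregularized neural classifiers, which are where the phenomenon was observed.

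We compare the two nonlinear training runs directly. The comparison remains valid when the parameters have moved by order $\sqrt m$.

**Main contributions.** We prove the equivalence of GRW and ERM (i) for the logistic loss without regularization, (ii) at every step up to $e^{c\sqrt m}$, at any depth, and (iii) for weights that may oscillate, vanish at most steps, or decay slowly (Theorem 1). We then solve an example (Theorem 2). It shows that the equivalence outlasts the kernel regime, and also that it is false in general when $t\to\infty$ at fixed width.

Thus leaving the kernel regime does not by itself make reweighting effective, although reweighting can determine the classifier in the infinite-time limit.

## 2 Preliminaries

The training samples are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $1\le i\le n$, with $\|x_i\|\le1$. We use the network of Zhai et al. (2023):
$$x^0=x,\qquad h^{l+1}=\frac{W^lx^l}{\sqrt{d_l}}+\beta b^l\quad(0\le l\le L),\qquad x^l=\sigma(h^l),\qquad f(x;\theta)=h^{L+1}.$$
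Here $d_0=d$ and $d_1=\dots=d_L=m$. Initially $W^L=0$, and all other parameters are independent $\mathcal N(0,1)$. All layers are trained.

Write $f=\langle a,\phi(x;\theta)\rangle$ with $a=(W^L,b^L)$ and $\phi=(x^L/\sqrt m,\beta)$. At initialization, the neural tangent kernel (NTK) matrix is the Gram matrix of the $\phi(x_i;\theta_0)$. By the law of large numbers, applied one layer at a time, it converges in probability to a deterministic matrix $\Theta$. The following assumption is also theirs.

**Assumption 1.** $\sigma$ is differentiable, $\sigma$ and $\sigma'$ are Lipschitz, and $\lambda:=\lambda_{\min}(\Theta)>0$.

Define the backpropagated vectors by $\zeta^{L+1}=\sqrt m$, $\xi^l=W^{l\top}\zeta^{l+1}/\sqrt m$ and $\zeta^l=\sigma'(h^l)\odot\xi^l$. Then
$$\nabla_{W^l}f=\frac{\zeta^{l+1}x^{l\top}}{\sqrt{md_l}},\qquad \nabla_{b^l}f=\frac{\beta\zeta^{l+1}}{\sqrt m}.\tag{1}$$
For a hidden neuron $\nu=(l,j)$, put
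$$N_\nu(\theta)=1+\max_i\big(|h^l_j(x_i)|+|\xi^l_j(x_i)|\big),\qquad R(\theta)=\max_\nu N_\nu(\theta).$$

Unmarked norms are Euclidean or spectral. Let $\mathcal B_\rho$ be the convex set on which $\|W^l\|,\|b^l\|\le\rho\sqrt m$ for all $l$. Given $\delta>0$, let $\mathcal E$ be the event that $\theta_0\in\mathcal B_3$, $|b^L_0|\le C$, $R(\theta_0)\le C\sqrt{\log m}$, and the initial Gram matrix is at least $\lambda I/2$. Standard Gaussian bounds give $\mathbb P(\mathcal E)\ge1-\delta/2$ for suitable $C$ and large $m$.

We write $\Lambda_t=\log(t+3)$. Constants may depend on the data, the architecture, the learning rate, $\delta$ and the parameters of the statement at hand. Unless we say otherwise, they do not depend on $m$, $t$, $\theta_0$ or the particular weight sequence.

## 3 Generalized Reweighting (GRW)

Let $z_i(\theta)=y_if(x_i;\theta)$, $\ell(z)=\log(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$. At step $t$, GRW chooses a probability vector $q^{(t)}$ and sets
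$$\theta_{t+1}=\theta_t+\sum_iu_i^t\nabla z_i(\theta_t),\qquad u_i^t=\eta q_i^{(t)}g(z_i^t),\qquad z_i^t=z_i(\theta_t).\tag{2}$$
We take $\eta\le1$ and write $U_t=\sum_iu_i^t$ and $f^{(t)}=f(\cdot\,;\theta_t)$. GRW is *static* if $q^{(t)}$ is constant, and ERM is the case $q_i^{(t)}=1/n$. A tilde marks the ERM run from the same $\theta_0$ with the same $\eta$.

**Assumption 2.** There are $B,K\ge1$ and $\alpha\in[0,1)$ such that, for each $i$, every $B$ consecutive steps include a step $s$ with $q_i^{(s)}\ge\exp(-K\Lambda_s^\alpha)$.

The case $\alpha=0$ includes all weights with $\liminf_tq_i^{(t)}>0$, and hence both assumptions on the weights in Zhai et al. (2023). It also includes importance-weighted mini-batch training with an arbitrary order in each epoch.

## 4 Theoretical Results for Classification

### 4.1 Wide Neural Networks, without Regularization

**Theorem 1.** *Under Assumption 1 there is $\eta_0>0$ with the following property. Fix $\eta\le\eta_0$, $\delta>0$, parameters $B,K,\alpha$, and $0<\epsilon<(1-\alpha)/2$. There are $c,C>0$ such that for all large $m$, with probability at least $1-\delta$, the following hold simultaneously for all GRW satisfying Assumption 2 and all $t$ with $\Lambda_t\le c\sqrt m$.*

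*(i) The ERM margins satisfy $\min_i\tilde z_i^t\ge\Lambda_t-C$, and*
$$\sup_{\|x\|\le1}\big|f^{(t)}(x)-f^{(t)}_{\rm ERM}(x)\big|\le C\Lambda_t^{(1+\alpha)/2+\epsilon}.$$

*(ii) If the weights are static and $\alpha=0$, the bound improves to $C\Lambda_t^{\epsilon}$.*

*If $L=1$, then (i) holds for every fixed $c>0$, with $C$ depending on $c$.*

In other words, the two models predict the same label outside a band that is negligible on the scale of the training margin. For any test distribution on the unit ball, their classification errors differ by at most the mass of that band. At the end of the window, the relative gap is $O(m^{-1/4+\epsilon})$ when $\alpha=0$, and $O(m^{-1/2+\epsilon})$ for static weights. Since one event serves all weight sequences, the weights may be chosen adaptively.

The intuition is that multiplying the weight of a sample by a constant acts like shifting its margin by a constant. If the GRW margin of a sample falls much further behind its ERM margin, the gradient pushes the two runs together. Against this acts the curvature of the network, which we bound by $R/\sqrt m$ with $R$ evaluated on the ERM run alone.

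**Lemma 1 (Comparison).** *Fix $T\ge1$ and the parameters of Theorem 1. There is $c_1>0$ such that the following holds on $\mathcal E$ for large $m$. Suppose that $\Lambda_{t_*}\le T\sqrt m$, and that $R_*=\max_{t\le t_*}R(\tilde\theta_t)$ satisfies $R_*\le\log^2m$ and $R_*\Lambda_{t_*}\le c_1\sqrt m\log m$. Then $\|\theta_t-\tilde\theta_t\|\le C\Lambda_t^{(1+\alpha)/2+\epsilon}$ for all $t\le t_*$.*

The main difficulty is to bound $R$ in a deep network. Norm estimates allow $R$ to be of order $\sqrt m$, and the trained activations are not independent of the initial weights.

**Lemma 2 (No large neurons).** *There are $c_0,C>0$ such that for large $m$, with probability at least $1-\delta$, the event $\mathcal E$ holds and $R(\tilde\theta_t)\le C\log m$ whenever $\Lambda_t\le c_0\sqrt m$. If $L=1$, then on $\mathcal E$ we have $R(\tilde\theta_t)\le C_T\sqrt{\log m}$ whenever $\Lambda_t\le T\sqrt m$.*

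All proofs are in Appendix B.

### 4.2 Wide Neural Networks, Trained Indefinitely

Take $L=1$, $d=2$, $\beta=0$, the samples $(e_1,+1)$ and $(-e_2,-1)$, and the sigmoidal activation
$$\sigma(z)=\int_0^z\frac{dr}{(1+r^2)^2}.$$
Here $\Theta$ is a positive multiple of $I$, so Assumption 1 holds. Let $f_{\rm lin}^{(t)}$ be the linearized network trained by ERM.

**Theorem 2.** *In this example, fix $\eta\le\eta_0$, $\delta>0$ and static weights $q_1,q_2>0$. There are $T_0,c_2>0$ and a point $x_*$ in the unit ball such that for every large $m$, with probability at least $1-\delta$:*

*(i) $f^{(t)}_{\rm ERM}(x_*)-f^{(t)}_{\rm lin}(x_*)\ge c_2\Lambda_t$ whenever $\Lambda_t\ge T_0\sqrt m$.*

*(ii) With $v_q=(q_1^{1/5},q_2^{1/5})$, every $x$ with $\langle v_q,x\rangle\ne0$ satisfies*
$$\lim_{t\to\infty}\frac{f^{(t)}(x)}{\log t}=\operatorname{sign}\langle v_q,x\rangle.$$

By (i), at time $e^{T_0\sqrt m}$ the linearization error is comparable to the margin. At the same time, Theorem 1 shows that the relative gap between GRW and ERM tends to zero with the width. By (ii), the time limit in Theorem 1 cannot be dropped. For instance, the limiting boundary has normal $(1,1)$ under ERM and $(2,1)$ under the weights $(32/33,1/33)$.

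The reason for (ii) is saturation. The two margins eventually become almost equal, so they can no longer compensate for unequal weights. The hidden layer then behaves as if it were minimizing a weighted loss with a polynomial tail.

**Remark.** The condition $\alpha<1$ is also necessary for a gap of $o(\Lambda_t)$. In the example, take $q_2^{(t)}=(t+2)^{-2}$, which corresponds to $\alpha=1$. For fixed $t$ and $m\to\infty$, the kernel along the run tends to the diagonal matrix $\Theta$ (Lemma 3(c)). Hence $z_2^t\le C+o_{\mathbb P}(1)$, whereas $\tilde z_2^t\ge\Lambda_t-C$.

## 5 Discussion

### 5.1 Future Directions

Wang et al. (2022) restore the effect of importance weights by changing the tail of the loss. Theorem 2 shows that the tail of the activation can have the same effect with the logistic loss unchanged. It is open which activations do so, and when after $e^{T\sqrt m}$ the effect first appears.

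### 5.2 Limitations

The data and the depth are fixed as $m$ grows. For $L\ge2$ we obtain only a small constant $c$, and we prove the failure of linearization only in the one-hidden-layer example. We do not know whether the exponent in Theorem 1(i) is optimal. Our results do not change the known bound for the squared loss.

## 6 Conclusion

For wide classifiers, the equivalence of GRW and ERM holds for exponentially many steps without regularization, convergent weights or a linear approximation. It can fail in the infinite-time limit, even for static importance weighting.

## Appendix A. Related Work

### A.1 Implicit bias in classification

Lyu & Li (2020), Chizat & Bach (2020) and Cai et al. (2025) relate the limits of training to margin maximization for homogeneous or nearly homogeneous networks. Plenk et al. (2026) give conditions under which wide classifiers stay in the kernel regime. Yu et al. (2025) show that with unregularized cross-entropy the kernel eventually changes. Moroshko et al. (2020) locate this transition at exponentially small loss for diagonal linear networks.

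### A.2 Comparison with Zhai et al. (2023) and Xu et al. (2021)

Theorem 9 of Zhai et al. assumes convergent weights and a fixed positive penalty, which keeps the parameters within $O(1)$ of their initial values. Xu et al. treat static weights. For homogeneous networks they show that the *value* of the margin of weakly regularized minimizers does not depend on the weights. Theorem 1 compares the *predictions* of the unregularized gradient descent iterates.

### A.3 Sources of the techniques

Lemma 1 is modelled on uniqueness estimates for reflected processes (Tanaka, 1979; Lions & Sznitman, 1984). Lemma 5 applies the margin monotonicity argument of Lyu & Li (2020) to the last layer. Lemma 6 is a localized Gaussian change of variables (cf. Ramer, 1974). Its trace term plays the role of the Onsager correction in message passing (Bayati & Montanari, 2011).

## Appendix B. Proofs

We use the facts that $\ell''\le g\le\min(1,\ell)$, that $\frac12\min(1,e^{-z})\le g(z)\le\ell(z)\le e^{-z}$, and that $\log g$ and $\log\ell$ are 1-Lipschitz.

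### B.1 Background on the Training Dynamics

**Lemma 3.** *Let $\rho\ge1$, $\theta,\tilde\theta\in\mathcal B_\rho$, $\Delta=\theta-\tilde\theta$, $\|x\|\le1$ and $1\le l\le L$. With $C_\rho=C\rho^k$, where $C$ and $k$ depend only on the architecture:*

*(a) $\|h^l\|,\|x^l\|,\|\xi^l\|,\|\zeta^l\|\le C_\rho\sqrt m$ and $\|\nabla f\|\le C_\rho$.*

*(b) $\|h^l-\tilde h^l\|+\|x^l-\tilde x^l\|\le C_\rho\|\Delta\|$.*

*(c) At a training input, $\|\xi^l-\tilde\xi^l\|+\|\zeta^l-\tilde\zeta^l\|+\sqrt m\|\nabla f-\nabla\tilde f\|\le C_\rho R(\tilde\theta)\|\Delta\|$.*

*Proof.* Parts (a) and (b) follow by induction over the layers and (1). For (c), induct downward using
$$\xi^l-\tilde\xi^l=\frac{(W^l-\tilde W^l)^\top\tilde\zeta^{l+1}+W^{l\top}(\zeta^{l+1}-\tilde\zeta^{l+1})}{\sqrt m},$$
$$\zeta^l-\tilde\zeta^l=\sigma'(h^l)\odot(\xi^l-\tilde\xi^l)+(\sigma'(h^l)-\sigma'(\tilde h^l))\odot\tilde\xi^l,$$
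and then apply (1). ∎

By (a), $R\le 3C_\rho\sqrt m$. So $\nabla z_i$ is Lipschitz on $\mathcal B_\rho$, with a constant polynomial in $\rho$.

**Lemma 4.** *Apply a step of the form (2) to $\theta,\tilde\theta\in\mathcal B_\rho$, with nonnegative coefficients $u,\tilde u$ whose sums $U,\tilde U$ are at most 1. Put $d_i=z_i(\theta)-z_i(\tilde\theta)$. The new difference satisfies*
$$\|\Delta^+\|^2\le\Big(1+\frac{CR(\tilde\theta)(U+\tilde U)}{\sqrt m}\Big)\|\Delta\|^2+2\langle u-\tilde u,d\rangle+C\|u-\tilde u\|^2,\tag{3}$$
*where $C$ depends only on $\rho$, $n$ and the architecture.*

*Proof.* By Lemma 3(c), on the segment from $\tilde\theta$ to $\theta$ the gradient $\nabla z_i$ stays within $CR(\tilde\theta)\|\Delta\|/\sqrt m$ of $\nabla z_i(\tilde\theta)$. So both $\langle\Delta,\nabla z_i(\theta)\rangle$ and $\langle\Delta,\nabla z_i(\tilde\theta)\rangle$ equal $d_i+O(R(\tilde\theta)\|\Delta\|^2/\sqrt m)$. Also,
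$$\|\Delta^+-\Delta\|\le C\|u-\tilde u\|+C\tilde UR(\tilde\theta)\|\Delta\|/\sqrt m.$$
Expand $\|\Delta^+\|^2$ and use $\tilde UR(\tilde\theta)/\sqrt m\le C$. ∎

**Lemma 5.** *Consider static GRW with positive weights and $\eta\le\eta_0$. On $\mathcal E$, for large $m$ and all $t\ge0$,*
$$\max_ie^{-z_i^t}\le\frac C{t+1},\qquad\|\theta_t-\theta_0\|\le C\Lambda_t.\tag{4}$$
*The constants depend on the weights only through a lower bound on them. Moreover, as $t\to\infty$,*
$$\min_iz_i^t\sim\log t,\qquad\sum_{s<t}\frac{\|\theta_{s+1}-\theta_s\|^2}{U_s}\le(1+o(1))\min_iz_i^t.\tag{5}$$
*The same statements hold if the hidden layers are frozen.*

*Proof.* Let $F=\sum_iq_i\ell(z_i)$, $M=-\log F$ and $D=\eta\|\nabla F\|^2/F$. On $\mathcal E$ we have $|M_0|\le C$. For a constant $\gamma>0$ chosen below, we show by induction that
$$F_t\le F_0,\qquad\|\theta_t-\theta_0\|\le\tfrac2\gamma(M_t-M_0),\qquad\|\nabla F_t\|\ge\gamma F_t.\tag{6}$$

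*Descent.* Assume (6) at time $t$. For large $m$, the segment $[\theta_t,\theta_{t+1}]$ lies in $\mathcal B_{5+(M_t)_+}$. Write $\vartheta$ for any bound of the form $C\min(1,e^{-M_t})(1+(M_t)_+)^k$, with $C,k$ depending only on the architecture. Such bounds are uniformly bounded, so we can choose $\eta_0$ with $\eta\vartheta\le1/2$.

By Lemma 3, each margin changes by at most $\eta\vartheta$ along the segment, and $\nabla F$ is $\vartheta$-Lipschitz there. Hence $F_{t+1}\le F_t-\eta(1-\eta\vartheta)\|\nabla F_t\|^2$, and
$$(1-\eta\vartheta)D_t\le M_{t+1}-M_t\le\eta\vartheta.\tag{7}$$
The step has length at most $D_t/\gamma$. This gives the first two claims of (6) at time $t+1$.

*Gradient bound.* Since $F\le F_0$, we have $z_i\ge M-C$, $g(z_i)\ge\ell(z_i)/C$ and $g(z_i)\ge(1-Ce^{-M})\ell(z_i)$. So for $M\ge M_*$, a large constant,
$$P:=-\langle a,\nabla_aF\rangle=\sum_iq_ig(z_i)z_i\ge(M-C_1)F.$$
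We also have $P\le\|a\|\|\nabla F\|$ and $1\le z_i\le\|a\|\|\phi(x_i)\|$. Expanding $\|a_{t+1}\|^2$ and using (7), we get for $M_t\ge M_*$
$$\log\frac{\|a_{t+1}\|}{\|a_t\|}\le D_t\Big(\frac1{M_t-C_1}+\vartheta\Big)\le\frac{(1-\eta\vartheta)D_t}{M_t-C_1-1}\le\log\frac{M_{t+1}-C_1-2}{M_t-C_1-2}.$$
The middle inequality holds because $\vartheta$ is exponentially small in $M_t$. We fix $M_*>\max(M_0,C_1+3)$ independently of $\gamma$.

While $M_t<M_*$, the parameters are within a constant of $\theta_0$. For large $m$, Lemma 3(b) then keeps the Gram matrix of the $\phi(x_i)$ above $\lambda I/4$. Thus $\|\nabla_aF\|\ge\gamma_0F$, with $\gamma_0$ independent of $\gamma$. At the first time when $M_t\ge M_*$, we therefore have $\|a_t\|\le K_0:=C+2(M_*+C)/\gamma_0$.

From then on, the last display gives $\|a_t\|\le K_0(M_t-C_1-2)$. So $\|\nabla F\|\ge P/\|a\|\ge F/K_0$. The choice $\gamma=\min(\gamma_0,1/K_0)$ closes the induction.

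*Rates.* The inequality $F_{t+1}\le F_t-\eta\gamma^2F_t^2/2$ gives $F_t\le C/(t+1)$. By (7), $e^{pM_t}$ has bounded increments for each $p\in(0,1)$, so $M_t\le\Lambda_t/p+C_p$. Since $\min_iz_i=M+O(1)$, we obtain (4) and the first part of (5). The second part follows by summing (7), because $\vartheta\to0$ and $U_t/(\eta F_t)\to1$. Freezing the hidden layers changes no step of the argument. ∎

### B.2 Proofs for Subsection 4.1

#### B.2.1 Proof of Lemma 1

Let $\Delta_s=\theta_s-\tilde\theta_s$. Suppose that $\|\Delta_s\|\le C_2\Lambda_s^{(1+\alpha)/2+\epsilon}$ for all $s\le t$, where $t<t_*$ and $C_2$ is chosen at the end. This bound is $o(\sqrt m)$. By (4), both runs therefore lie in $\mathcal B_\rho$ up to time $t+1$, with $\rho$ independent of $C_2$. The constants $C$ below do not depend on $C_2$ either.

**The effect of the weights.** We claim that for each $i$ and any constant $K'>0$,
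$$\sum_{s\le t}\big[(u_i^s-\tilde u_i^s)d_i^s+K'u_i^s\big]\le C\Lambda_t^{1+\alpha}.\tag{8}$$
Drop the index $i$. Put $e_s=e^{-\tilde z^s}\le C/(s+1)$ and $r_s=\max(-d^s,0)$. Then $u^s\le e_se^{-d^s}$ and $\tilde u^s\le e_s$. Treating $d^s\ge-2K'$ and $d^s<-2K'$ separately, we see that the summand is at most
$$Ce_s+e_sr_s-u^sr_s/2.$$

Call $s$ *good* if $q^{(s)}\ge e^{-K\Lambda_s^\alpha}$. Margins change by at most $C$ per step. So every $s\ge B$ has a good $s'\in(s-B,s]$ with $e_sr_s\le Ce_{s'}(1+r_{s'})$, and each $s'$ is used at most $B$ times. The left side of (8) is thus at most
$$C\Lambda_t+\sum_{s\le t,\ s\text{ good}}(C_3e_s-u^s/2)r_s.$$
At a good step with $r_s>0$, we have $u^s\ge\frac\eta2e^{-K\Lambda_s^\alpha}\min(1,e_se^{r_s})$. Since $\alpha<1$, we also have $\frac\eta4e^{-K\Lambda_s^\alpha}\ge C_3e_s$ once $s$ exceeds a constant. For such $s$, the term is nonpositive unless $r_s\le K\Lambda_s^\alpha+C$, so it is at most $C\Lambda_s^\alpha/(s+1)$. The earlier terms are bounded because $r_s\le Cs$. This proves (8).

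**The total step size.** By the induction hypothesis and (4), there is a constant $t_1=t_1(C_2)$ such that $z_i^s\ge\Lambda_s/2$ and $\|a_s\|\le C\Lambda_s$ for $t_1\le s\le t$. For these $s$,
$$\|a_{s+1}\|\ge\frac{\langle a_{s+1},a_s\rangle}{\|a_s\|}=\|a_s\|+\frac{\sum_iu_i^sz_i^s}{\|a_s\|}\ge\|a_s\|+\frac{U_s}C.$$
Hence
$$\sum_{s\le t}(U_s+\tilde U_s)\le t_1+C\Lambda_t.\tag{9}$$

**Closing the induction.** Sum (3), using $\|u-\tilde u\|^2\le U+\tilde U$ and (8). The discrete Gronwall inequality and (9) give
$$\|\Delta_{t+1}\|^2\le C\Lambda_t^{1+\alpha}\Gamma_t,\qquad\Gamma_t=\exp\big(CR_*(t_1+\Lambda_t)/\sqrt m\big).$$
For large $m$, we have $\Gamma_t\le2$ if $\Lambda_t\le m^{1/4}$, and $\Gamma_t\le2m^{Cc_1}$ otherwise. Choose $c_1$ with $Cc_1\le\epsilon/4$. In both cases,
$$\Gamma_t\le2\Lambda_t^\epsilon.\tag{10}$$
Taking $C_2^2=2C$ completes the induction. ∎

#### B.2.2 Proof of Lemma 2

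We write $\|\cdot\|_{S_p}$ for the Schatten $p$-norm.

**Lemma 6.** *Let $w\sim\mathcal N(0,I_m)$, let $v:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, and let $p>0$. Suppose that on a Borel set $\Omega$, the map $v$ is $\frac1{2p}$-Lipschitz and $\|v\|\le C$. Then $X=(|\langle w,v(w)\rangle|-2\|Dv(w)\|_{S_1})_+$ satisfies $\mathbb E[1_\Omega e^{pX}]\le1+2e^{p^2C^2/2}$.*

*Proof.* The maps $w\mapsto w\mp pv(w)$ are injective on $\Omega$. Their images have Gaussian measure at most 1, so the area formula gives
$$\mathbb E\Big[1_\Omega\,e^{\pm p\langle w,v\rangle-p^2\|v\|^2/2}\,|\det(I\mp pDv)|\Big]\le1.$$
At density points of $\Omega$ where $v$ is differentiable, $\|pDv\|\le1/2$. The power series for $\log\det$ then gives $\det(I\mp pDv)\ge e^{-2p\|Dv\|_{S_1}}$. Add the two inequalities. ∎

In the rest of this subsection all runs are ERM, and we omit tildes. Put $\omega_s=1/((s+1)\sqrt m)$, and abbreviate $N_\nu(s)=N_\nu(\theta_s)$ and $R(s)=R(\theta_s)$.

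**Step 1: reduction to the initial weights.** Fix $\nu=(l,j)$. By (1), the gradient of $z_i$ with respect to the incoming row, bias and outgoing column of $\nu$ has norm at most $CN_\nu/\sqrt m$. By (4), these parameters move by at most $CI_\nu$ up to time $t$, where $I_\nu=\sum_{s<t}\omega_sN_\nu(s)$. So at time $t$ and any training input,
$$h_j^l=\frac{\langle (W_0^{l-1})_{j,:},x^{l-1}\rangle}{\sqrt{d_{l-1}}}+\beta(b_0^{l-1})_j+O(I_\nu),\qquad\xi_j^l=\frac{\langle(W_0^l)_{:,j},\zeta^{l+1}\rangle}{\sqrt m}+O(I_\nu).\tag{11}$$
For $l=1$ the first inner product does not depend on $t$, and for $l=L$ the second is zero. If $L=1$, we get $N_\nu(t)\le N_\nu(0)+C_TI_\nu$. Gronwall's inequality then proves the second assertion of the lemma.

**Step 2: the bootstrap event.** Let $t_*$ be the last time with $\Lambda_{t_*}\le c_0\sqrt m$, so that $\sum_{s\le t_*}\omega_s\le2c_0$. For small $c_0$, the run stays in $\mathcal B_4$ on $\mathcal E$. No constant $C$ below depends on $c_0$. Define
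$$A_s=\frac1{Lm}\sum_\nu e^{N_\nu(s)}\ge1,\qquad\Omega_t=\mathcal E\cap\Big\{\sum_{s<t}\omega_sA_s\le1\Big\}.$$
By Lemma 3 and (4), $R(s+1)\le(1+\frac C{s+1})R(s)$. On $\Omega_t$, for $1\le s\le t$, some $r$ with $\lfloor s/2\rfloor\le r<s$ has $A_r\le2\sqrt m$. Hence
$$R(s)\le C\log m\quad\text{for all }s\le t\text{ on }\Omega_t.\tag{12}$$
We will prove that
$$\mathbb E[1_{\Omega_t}A_t]\le C\qquad(t\le t_*).\tag{13}$$
On $\mathcal E\setminus\Omega_{t_*}$ we have $\sum_{t<t_*}\omega_t1_{\Omega_t}A_t>1$. By (13) and Markov's inequality, this event has probability at most $2Cc_0$, which is below $\delta/2$ for small $c_0$. Together with (12), this proves the lemma.

To prove (13), fix $t$, $\nu$ and a training input. We consider two cases:

- $w$ is the initial incoming row of $\nu$, with $l\ge2$, and $v=x^{l-1}/\sqrt m$ at time $t$;
- $w$ is the initial outgoing column of $\nu$, with $l<L$, and $v=\zeta^{l+1}/\sqrt m$ at time $t$.

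Condition on all other initial parameters. Then $v$ is a locally Lipschitz function of $w$, and $\|v\|\le C$ on $\Omega_t$.

**Step 3: the Lipschitz constant of $v$.** Compare two runs in $\Omega_t$ that start from $w$ and $w'$. Each $u_i$ is a decreasing $\eta$-Lipschitz function of $z_i$, so $\langle u-u',d\rangle\le-\|u-u'\|^2/\eta$. For small $\eta_0$, the last two terms of (3) therefore have a nonpositive sum. By (12), $\|\Delta_t\|\le m^{Cc_0}\|w-w'\|$. For small $c_0$ and large $m$, Lemma 3 shows that $v$ is $m^{-1/4}$-Lipschitz on $\Omega_t$.

**Step 4: the structure of the derivatives.** Set $\sigma''=0$ where it does not exist. With this convention, the chain rule for a Lipschitz function of one variable composed with a locally Lipschitz function holds almost everywhere (Ziemer, 1989, Theorem 2.1.11). So the following computations hold for almost every $w$.

A parameter perturbation $\dot\theta$ propagates by
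$$\dot h^{k+1}=\frac{W^k\dot x^k}{\sqrt{d_k}}+\Big[\frac{\dot W^kx^k}{\sqrt{d_k}}+\beta\dot b^k\Big],\qquad\dot\xi^k=\frac{W^{k\top}\dot\zeta^{k+1}}{\sqrt m}+\Big[\frac{\dot W^{k\top}\zeta^{k+1}}{\sqrt m}\Big],$$
$$\dot x^k=\sigma'(h^k)\odot\dot h^k,\qquad\dot\zeta^k=\sigma'(h^k)\odot\dot\xi^k+\sigma''(h^k)\odot\xi^k\odot\dot h^k,$$
with $\dot x^0=0$ and $\dot\zeta^{L+1}=0$. Call the bracketed terms *sources*. They are linear functions of $\dot\theta$ with bounded norm.

Call a matrix *tame* at time $s$ if it is a sum of at most $C$ products $P_1DP_2$, where $\|P_1\|,\|P_2\|\le C$ and $D$ is diagonal, indexed by the neurons, with $|D_{\nu'\nu'}|\le N_{\nu'}(s)$. On $\Omega_t$, for $s\le t$, a tame matrix $Q$ satisfies
$$\|Q\|\le C\log m,\quad\|Q\|_{S_2}\le C\sqrt m,\quad\|Q\|_{S_1}\le Cm,\quad\|Q\|_{S_p}\le Cp\,m^{1/p}A_s^{1/4}\ \ (p\ge4).\tag{14}$$
These bounds follow from (12), Lemma 3(a), and $N^p\le p^pe^N$.

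In the recursions above, every path from a source contains at most one factor $\sigma''(h^k)\odot\xi^k$, and all its other factors are bounded. By (1), the maps from the sources to $\dot x^k$, $\dot\zeta^k$ and $\sqrt m\,\nabla^2z_i\,\dot\theta$ are therefore tame.

Let $E$ embed $w$ into the parameter space. For $\dot\theta=E\dot w$ there are two nonzero sources. One is $\dot w/\sqrt m$ multiplied by $\zeta^l_j$ (row case) or $x_j^l$ (column case). The other is a multiple of the coordinate vector $e_j$, so it has rank one as a function of $\dot w$.

**Step 5: the trace norm of $Dv$.** Write the Jacobian of step $s$ as $I-G_s+H_s$, where
$$G_s=\frac\eta n\sum_i\ell''(z_i^s)\nabla z_i\nabla z_i^\top,\qquad H_s=\sum_iu_i^s\nabla^2z_i.$$
Here $0\preceq G_s\preceq I$ for small $\eta_0$, and $H_s/\omega_s$ is tame. Step 4 and the bound $\|E^\top\nabla z_i\|\le CN_\nu/\sqrt m$ give
$$(H_s-G_s)E=\omega_s\Big(\frac{N_\nu(s)}{\sqrt m}Q_s+Z_s\Big),\qquad Q_s\text{ tame},\quad\|Z_s\|_{S_1}\le C\log m.$$
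Let $\Pi_s$ be the ordered product of the Jacobians of steps $s+1,\dots,t-1$. Then $D_w\theta_t=E+Y+Y'$, where
$$Y=\sum_{s<t}\omega_s\frac{N_\nu(s)}{\sqrt m}\Pi_sQ_s,\qquad Y'=\sum_{s<t}\omega_s\Pi_sZ_s.$$
Since $\|\Pi_s\|\le m^{Cc_0}$, we have $\|Y'\|_{S_1}\le m^{1/4}$ for small $c_0$.

For $Y$ the spectral bound on $\Pi_s$ is too weak, so we expand $\Pi_s$ in the matrices $H_r$. The term of degree zero is a contraction. Each term of degree $k$ is a product of $k$ matrices $H_r$ and contractions. By Hölder's inequality, on $\Omega_t$,
$$\bar\omega:=\sum_{r<t}\omega_rA_r^{1/4}\le(2c_0)^{3/4}.$$
By Hölder's inequality for Schatten norms and (14), the terms of degree $k\ge1$ have total $S_4$-norm at most
$$\frac1{k!}\Big(\sum_{r<t}\|H_r\|_{S_{4k}}\Big)^k\le m^{1/4}\frac{(4Ck\bar\omega)^k}{k!}\le m^{1/4}2^{-k},$$
provided $c_0$ is small. Therefore
$$\|\Pi_sQ_s\|_{S_2}\le\|Q_s\|_{S_2}+m^{1/4}\|Q_s\|_{S_4}\le C\sqrt m\,A_s^{1/4}.$$
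It follows that $\|Y\|_{S_2}\le CJ_\nu$, where
$$J_\nu=\sum_{s<t}\omega_sA_s^{1/4}N_\nu(s)\ge I_\nu.$$

Let $V$ be the derivative of $v$ with respect to $\theta_t$. Then $\sqrt m\,V$ is tame, and $Dv=V(E+Y+Y')$. By (14),
$$\|VY\|_{S_1}\le\|V\|_{S_2}\|Y\|_{S_2}\le CJ_\nu,\qquad\|VY'\|_{S_1}\le1.$$
In the row case, $VE=0$. In the column case, only the source $x_j^l\dot w/\sqrt m$ affects $\zeta^{l+1}$. So $VE$ is $x_j^l/m$ times a tame matrix, and $\|VE\|_{S_1}\le C(1+|h_j^l|)$.

**Step 6: proof of (13).** Insert these bounds into (11), first for $h_j^l$ and then for $\xi_j^l$. On $\Omega_t$ we obtain
$$N_\nu(t)\le C_4(1+J_\nu+X_\nu).$$
Here $X_\nu$ is a sum of a bounded number of terms. Each is either a variable $X$ from Lemma 6 or the absolute value of a Gaussian with bounded variance. By Step 3, Lemma 6 and Hölder's inequality, $\mathbb E[1_{\Omega_t}e^{2C_4X_\nu}]\le C$ for large $m$.

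Put $p_s=2C_4\omega_sA_s^{1/4}$. For small $c_0$ we have $\sum_{s<t}p_s\le1$. Hölder's inequality over the neurons gives, on $\Omega_t$,
$$\frac1{Lm}\sum_\nu e^{2C_4J_\nu}\le\prod_{s<t}A_s^{p_s}\le\exp\Big(2C_4\sum_{s<t}\omega_sA_s\Big)\le e^{2C_4},$$
where we used $A^{1/4}\log A\le A$. Since $e^{N_\nu(t)}\le e^{C_4}(e^{2C_4J_\nu}+e^{2C_4X_\nu})$, this proves (13). ∎

#### B.2.3 Proof of Theorem 1

**Part (i).** The margin bound is (4). By Lemma 2, the hypotheses of Lemma 1 hold with $T=1$ when $c$ is small. If $L=1$, they hold for every fixed $c$, because $R_*\Lambda_{t_*}=O(\sqrt{m\log m})$. Lemma 3(a) converts the parameter bound into the output bound.

**Part (ii).** Put $\pi_i=\log(nq_i)$ and $P_t=\sum_{s<t}(u^s-\tilde u^s)$. Lemma 5 applies to both runs, and $\log g(z)=-z-\ell(z)$. Hence
$$\log(u_i^s/\tilde u_i^s)=\pi_i-d_i^s+O(1/(s+1)).$$
The left side has the sign of $u_i^s-\tilde u_i^s$, which is $O(1/(s+1))$. Therefore
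$$\sum_{s<t}\big(2\langle u^s-\tilde u^s,d^s\rangle+C\|u^s-\tilde u^s\|^2\big)\le2\langle\pi,P_t\rangle+C.\tag{15}$$

Let $X_s$ be the matrix with columns $y_i\phi(x_i;\theta_s)$. Summation by parts gives
$$a_t-\tilde a_t=\tilde X_tP_t-\sum_{s<t}(\tilde X_{s+1}-\tilde X_s)P_{s+1}+\sum_{s<t}(X_s-\tilde X_s)u^s.$$
By Lemma 3(b) and (4), $\sum_{s<t}\|\tilde X_{s+1}-\tilde X_s\|\le Cc$. For small $c$, the least singular value of $\tilde X_t$ is thus at least $\sqrt\lambda/2$, and the middle sum has norm at most $\frac{\sqrt\lambda}4\max_{s\le t}\|P_s\|$. By Lemma 3(b) and (9), the last sum has norm at most $C\bar\Delta_t$, where $\bar\Delta_t=\max_{s\le t}\|\Delta_s\|$. Taking maxima over time gives $\max_{s\le t}\|P_s\|\le C\bar\Delta_t$.

Now (3), (15), Gronwall's inequality and (10) yield $\bar\Delta_t^2\le C(1+\bar\Delta_t)\Lambda_t^\epsilon$. So $\bar\Delta_t\le C\Lambda_t^\epsilon$, and Lemma 3(a) finishes the proof. ∎

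### B.3 Proof of Theorem 2

Let $\kappa=\sigma(\infty)=\pi/4$, $w_j=W^0_{j,:}/\sqrt2$, $\mu_i=u_i/\sqrt m$, $\mu=\mu_1+\mu_2$ and $\tau=\sum_{s<t}\mu^s$. We suppress time indices inside sums. Since $\sigma$ is odd, $z_i=m^{-1/2}\sum_ja_j\sigma(w_{ji})$, and the updates are
$$a_j^+=a_j+\sum_i\mu_i\sigma(w_{ji}),\qquad w_{ji}^+=w_{ji}+\tfrac12\mu_ia_j\sigma'(w_{ji}).$$
By (4), on $\mathcal E$,
$$\mu^t\le\frac C{(t+1)\sqrt m},\qquad|a_j|\le\kappa\tau,\qquad\Lambda_t-C\le\kappa^2\sqrt m\,\tau\le C\Lambda_t.\tag{16}$$

Define $\Phi$ and $\Psi$ by $\Phi'=1/\sigma'$, $\Psi'=\sigma/\sigma'$ and $\Phi(0)=\Psi(0)=0$. Then $\Phi(z)\sim z^5/5$, $\Psi\ge0$ and $1+\Psi(z)\asymp1+|z|^5$. For $z\ge0$ we also have $\kappa\Phi(z)-\Psi(z)=O(1+z^2)$. Taylor's formula gives the one-step increments
$$\Phi(w_{ji}):\ \tfrac12\mu_ia_j,\qquad\Psi(w_{ji}):\ \tfrac12\mu_ia_j\sigma(w_{ji}),\qquad\tfrac12a_j^2:\ \sum_i\mu_ia_j\sigma(w_{ji}),\tag{17}$$
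each with error $O(\mu^2(1+a_j^2))$. By (16), the errors sum to $O(1)$ over all time, uniformly in $j$ and $m$. In particular,
$$\Psi(w_{j1})+\Psi(w_{j2})-a_j^2/4\quad\text{is constant up to }O(1).\tag{18}$$

Split time into maximal *stretches* on which $a_j$ has constant sign, counting zero as positive. At the start of a stretch $|a_j|\le1$, so (18) gives $\|w_j\|\le K_j:=C(1+\|w_j^{(0)}\|)$. During a stretch, $\operatorname{sign}(a_j)w_{ji}$ is nondecreasing. So at all times
$$\operatorname{sign}(a_j)\,w_{ji}\ge-K_j.\tag{19}$$

**Part (i).** With probability tending to 1, at least $c_3m$ neurons start in $[1,\infty)^2$, where $c_3>0$ is absolute. These neurons satisfy $w_{ji}\ge1$ and $a_j\ge\sigma(1)\tau$ at all times.

Let $x_*=(p,p)$ with $p>0$ small. By (18), these neurons have $\langle w_j,x_*\rangle\ge1$ once $\tau$ exceeds a constant depending on $p$. For the other neurons, use (19) and $\sum_jK_j\le Cm$. This gives
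$$f^{(t)}_{\rm ERM}(x_*)\ge\sqrt m\,\tau\,\big(c_3\sigma(1)^2-Cp\big).$$
Since $W^L_0=0$, the linearized network is the network with its hidden layer frozen. Lemma 5 and $\|\phi(x_*;\theta_0)\|\le Cp$ give $|f^{(t)}_{\rm lin}(x_*)|\le Cp\Lambda_t$. By (16), the claim follows on choosing $p$ small and then $T_0$ large.

**Part (ii).** Fix $m$ and an initialization in $\mathcal E$. Constants may now depend on both. By (16), $\tau\to\infty$.

*Each neuron is bounded or escapes at full speed.* Consider a stretch with $a_j\ge0$; the other sign is symmetric. Let $I=\sum\mu a_j$, summed from the start of the stretch. Up to and including the step that ends it, (17) and (19) give $-K_j\le w_{ji}\le C(1+I)^{1/5}$. Applying (17) to $\kappa\Phi-\Psi$ and to $a_j^2/2$, we get
$$\sum_s\sum_i\mu_ia_j(\kappa-\sigma(w_{ji}))=O\big((1+I)^{2/5}\big),\qquad\tfrac12a_j^2=\kappa I+O\big((1+I)^{2/5}\big).\tag{20}$$
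When a stretch ends, $|a_j|\le1$, so $I\le C$. The neuron is therefore bounded for all time unless it has a final stretch on which $I\to\infty$. In that case $a_j\sim\sqrt{2\kappa I}$, so the increments of $\sqrt I$ are $(1+o(1))\mu\sqrt{\kappa/2}$. Hence
$$I\sim\kappa\tau^2/2,\qquad|a_j|\sim\kappa\tau.$$
Call such neurons *escaping*, and let $k$ be their number. Since the margins diverge, $k\ge1$.

*Bounded neurons vanish on average.* We have $\sqrt m\,z_i\le\kappa\sum_j|a_j|$, so (5) gives
$$\sum_{s<t}\|\theta_{s+1}-\theta_s\|^2/\mu\le k\kappa^2\tau+o(\tau).$$
By Cauchy–Schwarz, the coordinate $a_j$ of each escaping neuron contributes at least $a_j^2/\tau\sim\kappa^2\tau$ to the left side. The hidden weights thus contribute $o(\tau)$. For a bounded neuron, $\|w_j^+-w_j\|\ge\mu|a_j|/C$. Hence $\sum_s\mu a_j^2=o(\tau)$, and so $\sum_s\mu|a_j|=o(\tau)$.

*The margins equalize on average.* Put
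$$D_i=m^{-1/2}\sum_j\big(\kappa|a_j|-a_j\sigma(w_{ji})\big)\ge0,$$
so that $z_1-z_2=D_2-D_1$. By (20) and the previous paragraph, $\sum_s\sum_i\mu_iD_i=o(\tau)$. The sample with the larger $D_i$ has the smaller margin, so it has $\mu_i\ge q_i\mu$. Consequently $\sum_s\mu|z_1-z_2|=o(\tau)$. Since $\log g$ is 1-Lipschitz, $|\mu_i/\mu-q_i|\le|z_1-z_2|$. Therefore
$$\sum_{s<t}|\mu_i-q_i\mu|=o(\tau).$$

*The limit.* For an escaping neuron, this estimate, (17) and $|a_j|\le\kappa\tau$ give $\operatorname{sign}(a_j)\Phi(w_{ji})\sim\kappa q_i\tau^2/4$. Hence
$$\operatorname{sign}(a_j)\,w_j=(5\kappa\tau^2/4)^{1/5}\,(v_q+o(1)).$$
If $\langle v_q,x\rangle\ne0$, it follows that
$$\sqrt m\,f^{(t)}(x)=k\kappa^2\tau\,\big(\operatorname{sign}\langle v_q,x\rangle+o(1)\big).$$
Applying this at the two training inputs and using (5) shows that $k\kappa^2\tau/\sqrt m\sim\log t$. This proves (ii). ∎
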